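# The Attainable Value of Gaussian-Process Optimization in Arbitrarily Large Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

How good a point can be found in a Gaussian process with $T$ adaptively chosen evaluations? We answer this question for every prior and every noise level, up to a logarithmic factor that stays bounded as the domain grows. For a centered prior on $N$ points, the value $V_T$ of the Bayes-optimal policy satisfies
$$\tau_T\le V_T\le C\log\big(2\min\{T,\log_2N\}\big)\,\tau_T .$$
Here $C$ is universal, and $\tau_T$ is a geometric quantity: the largest weighted sum of margins in a tree of linearly separated sets of candidates. The budget is the same on both sides, and a version holds for arbitrary prior means. The result is an adaptive counterpart of the classical descriptions of the expected supremum by separated trees. As an application, we show that $O(T^3)$ noisy evaluations can replace $T$ arbitrary noise-free linear measurements, up to the same logarithmic factor in value. The exponent $3$ is optimal.

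## 1 Introduction

When an expensive function is optimized over a large domain, the global optimum is usually out of reach. The relevant quantity is then the best value that the budget allows. Under a Gaussian process (GP) prior, this is the value $V_T$ of a planning problem whose state is an entire posterior distribution.

Wüthrich, Schölkopf and Krause (2021) studied this regime. For centered priors on $N$ points and noise-free evaluations, they showed that variants of expected improvement (EI) and the upper confidence bound (UCB) method attain about a fraction $\sqrt{\log T/\log N}$ of the expected maximum. This is tight for independent values, but it can be far from the truth for a given prior. If all variances are at most one, the guaranteed value never exceeds $\sqrt{2\log T}$, whereas $V_T$ can be of order $\sqrt T$. Which properties of the prior decide between these extremes?

With an unlimited budget, the question becomes that of estimating the expected supremum of a GP. Its answer is classical: the supremum is large exactly when the index set contains a large, well-separated tree. We prove a statement of this type for every finite budget. The main results are the following.

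- Every tree of linearly separated candidate sets yields a policy. Conversely, every policy yields such a tree, with a loss of at most $O(\log T)$, and also at most $O(\log\log N)$ (Theorem 1 and Corollary 1).
- Up to that loss, exact observations and access to arbitrary linear functionals save at most a cube root of the budget (Theorem 2). This is sharp (Lemma 2).

No smoothness, stationarity or bound on the dimension is assumed.

### 1.1 Related Work

We group earlier work by the quantity that it describes.

#### 1.1.1 Regret under Gaussian Priors

General upper bounds on the regret use the information gain (Srinivas et al., 2010; Iwazaki, 2025) or the entropy of the maximizer (Russo and Van Roy, 2016). They are informative once much of the uncertainty can be removed. The bounds of Grünewälder et al. (2010) and Wüthrich et al. (2021) are matched by worst-case priors. Adaptive submodularity (Golovin and Krause, 2011) would allow a comparison with the optimal policy on each instance, but it fails for GPs (Wüthrich et al., 2021).

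Maiti et al. (2026) determine the minimax complexity of non-adaptive best-arm identification in linear bandits through a Gaussian width, and study the gain from adaptivity. Sharp thresholds for adaptive search are known in special models, such as the continuous random energy model (Addario-Berry and Maillard, 2020). We know of no earlier estimate of $V_T$ that is accurate to a logarithm of the budget for every covariance.

#### 1.1.2 Suprema of Gaussian Processes

The majorizing measure theorem (Talagrand, 1987) determines the expected supremum up to a universal constant. Its formulations by trees and growth conditions (Talagrand, 2021) are the model for ours. Zadik (2026) gives a Bayesian proof. Trees of separating hyperplanes appear in Mendelson and Vershynin (2003). These results concern a fixed Gaussian process, whereas the posterior mean under an adaptive policy is not Gaussian.

We borrow the control of selection bias by mutual information from Russo and Zou (2016), and its use at several scales from Asadi et al. (2018). We also reveal information until a distribution becomes regular, an idea familiar from lifting theorems (Göös et al., 2017).

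#### 1.1.3 Sequential Complexities

The value $V_T$ is a sequential Gaussian complexity. Related complexities are bounded through sequential covers, shattering dimensions and majorizing measures by Rakhlin et al. (2015) and Block et al. (2021). The usual matching lower bounds repeat each query many times at full strength. This is impossible here, since a repeated noise-free evaluation reveals nothing. Using the size of the best tree as a potential goes back to Littlestone (1988).

## 2 Problem Definition

### 2.1 The Finite Case

The domain $\mathcal A$ has $N\ge2$ points, and the prior is $F\sim\mathcal N(\mu,\Sigma)$. In round $t=1,\dots,T$, a policy chooses $a_t\in\mathcal A$ and observes $Y_t$, which is $F_{a_t}$ plus independent $\mathcal N(0,\eta^2)$ noise. We allow $\eta=0$. The policy then recommends a point $\hat X$. The optimal value is
$$V_T:=\sup_{\text{policies}}\mathbb E\,F_{\hat X}.$$
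For $\eta=0$, this lies between the best achievable expected maxima of $T$ and of $T+1$ observations.

For a list $S=(a_1,\dots,a_t)$ of evaluation points, define
$$f_r(x):=\frac{\operatorname{Cov}(F_x,Y_r\mid Y_{<r})}{\sqrt{\operatorname{Var}(Y_r\mid Y_{<r})}},\qquad f^S(x):=(f_1(x),\dots,f_t(x))\in\mathbb R^t,$$
with $0/0=0$. The function $f_r$ depends on $a_1,\dots,a_r$ but not on the observed values. The Gram matrix of the vectors $f^S(x)$ is the covariance explained by $S$:
$$\Sigma^S=\Sigma_{\cdot S}\,(\Sigma_{SS}+\eta^2I)^{+}\,\Sigma_{S\cdot}.\tag{1}$$

Under any policy, the standardized innovations $Z_1,\dots,Z_T$ are independent standard normals. In a round with zero predictive variance, we let $Z_t$ be an auxiliary normal. The final posterior mean at $x$ is $\mu_x+\sum_tZ_tf_t(x)$, so
$$V_T=\sup_{\text{policies}}\mathbb E\Big[\mu_{\hat X}+\sum_{t=1}^TZ_t\,f_t(\hat X)\Big].\tag{2}$$
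By backward induction, there is an optimal policy in which $a_t$ is a function of $Z_{<t}$ and $\hat X$ is a function of $Z_{\le T}$.

#### 2.1.1 Problem Instances

An instance consists of $N,T,\mu,\Sigma$ and $\eta$. We write
$$\sigma^2:=\max_x\Sigma_{xx},\qquad \rho:=\max_{|S|\le T}\max_{x,y}|f^S(x)-f^S(y)|\le2\sigma,$$
$$M:=\min\{T,\log_2N\},\qquad\Lambda:=\log(2M).$$
The letters $c,C,C_0,C_1$ denote positive universal constants. The first two may change from line to line.

#### 2.1.2 Linear Measurements

Write $F_x=\mu_x+\langle v_x,g\rangle$, where $g$ is standard normal in $\mathbb R^N$. A stronger observer may measure $\langle w,g\rangle$ without noise, choosing $w$ adaptively from a finite dictionary. Let $L_T$ be the supremum of its optimal value over all such dictionaries. Clearly $V_T\le L_T$.

Formula (2) also holds in this model. Now $f^S(x)$ lists the Gram–Schmidt coordinates of the projection of $v_x$ onto the span of the measured vectors. The proofs of Theorem 1 and Corollary 1 use only (2), so they apply to every dictionary.

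### 2.2 The Continuous Case

For a centered GP with bounded variance on an infinite domain, we define $V_T$, $L_T$ and the quantity $\tau_T$ below as suprema over finite subdomains. This allows arbitrarily fine discretizations.

## 3 Results

We first define the trees, then compare them with policies, and finally use them to compare observation models.

### 3.1 Elimination Trees

**Definition 1 (Margin).** The margin between nonempty sets $A,B\subseteq\mathcal A$ under a list $S$ is
$$\delta_S(A,B):=\operatorname{dist}\big(\operatorname{conv}f^S(A),\ \operatorname{conv}f^S(B)\big).$$

Let $\varphi(p):=\mathbb E[Z;\,Z\ge\Phi^{-1}(1-p)]$, where $Z$ is standard normal with distribution function $\Phi$. This is the Gaussian isoperimetric profile. It satisfies $\varphi(1/2)=1/\sqrt{2\pi}$ and $\varphi(p)\sim p\sqrt{2\log(1/p)}$ as $p\to0$. By continuity,
$$\varphi(p)\ge c\,p\sqrt{\log(1/p)}\qquad(0<p\le1/2).\tag{3}$$

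**Definition 2 (Elimination tree).** An elimination tree with budget $T$ is a rooted binary tree with the following data.

- Its leaves are distinct points of $\mathcal A$, weighted by a probability measure $\nu$. The set of leaves below a node $u$ is denoted by $A_u$.
- Each internal node $u$ has two children $u0,u1$ and a list $S_u$ of at most $T$ evaluations. This list extends, or equals, the list of its parent.

With $p_u:=\nu(A_{u1})/\nu(A_u)$, the size of the tree is
$$\operatorname{size}:=\sum_{u\text{ internal}}\nu(A_u)\,\varphi(p_u)\,\delta_{S_u}(A_{u0},A_{u1}),$$
where nodes of weight zero contribute nothing. For $K>0$, we set
$$\tau_T(K):=\max_{\text{trees}}\Big(\sum_x\nu(x)\mu_x+K\cdot\operatorname{size}\Big),\qquad\tau_T:=\tau_T(1).$$

The leaves need not exhaust the domain. The definition involves no observations or posterior means. Two noise-free examples illustrate it.

*Independent values.* Let $\mu=0$, $\Sigma=I$ and $N\ge T$. Put $T$ points in the list at the root, weight them equally, and split them off one at a time. Each margin is at least one, so the size is at least
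$$\sum_{k=2}^T\frac kT\,\varphi(1/k)\sim\sqrt{2\log T}.$$
This is asymptotically equal to $V_T$.

*Branching random walk.* Let the domain be the nodes of a complete binary tree of depth $T$. Give its edges independent $\mathcal N(0,b^2)$ weights, and let $F_x$ be the sum along the path to $x$. Use the same tree as an elimination tree, with uniform $\nu$, and evaluate both children at each node. Every margin is $\sqrt2\,b$, so
$$\tau_{2T}\ge Tb/\sqrt\pi.\tag{4}$$

### 3.2 Upper and Lower Bound on the Value for Arbitrary Priors

**Theorem 1.** *For every instance and every $\epsilon\in(0,1]$,*
$$\tau_T(1)\ \le\ V_T\ \le\ \tau_T\big(C\log(2M/\epsilon)\big)+\epsilon\rho .$$

*Proof outline.* Appendix A contains the complete argument. For the lower bound, the policy descends the tree. At each node it completes the listed evaluations and permanently discards one child. A margin guarantees a gain from this choice, even when later choices reuse the same observations.

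For the upper bound, we fix an optimal policy and let a sequence of observers watch it. Each may ask yes/no questions about the final recommendation $\hat X$. The observer at scale $s$ asks until its conditional law of $f^S(\hat X)$ is $O(s)$-subgaussian. We show that it can choose the questions so that each unit of entropy lowers, in expectation, the size of the best remaining tree by $s$. For a centered prior, it therefore needs total entropy at most $\tau_T/s$. A comparison of consecutive observers then shows that each scale contributes $O(\tau_T)$ to the value. ∎

### 3.3 Upper and Lower Bound on the Value for Centered Priors

**Corollary 1.** *For every instance with $\mu=0$,*
$$\tau_T\ \le\ V_T\ \le\ C\Lambda\,\tau_T .$$
*Moreover, some tree of size at least $V_T/(C\Lambda)$ has all its margins at least $cV_T/T$.*

The proof is in Appendix B. Elementary estimates place $V_T$ between $c\rho$ and $C\rho\sqrt M$, and both ends occur. Corollary 1 reduces this uncertainty from $\sqrt M$ to $\log(2M)$ on every instance.

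The same trees describe the global maximum, without the logarithm. Let $\tau_\infty$ be the largest size of a tree whose margins are measured between convex hulls of the vectors $v_x$ themselves.

**Lemma 1.** *For $\mu=0$, we have $\tau_\infty\le\mathbb E\max_xF_x\le C\tau_\infty$.*

This is a variant of Talagrand's tree characterization, and it is also proved in Appendix B. The normalized regret of the optimal policy, $\operatorname{normreg}:=1-V_T/\mathbb E\max_xF_x$, thus satisfies
$$c\,\frac{\tau_T}{\tau_\infty}\ \le\ 1-\operatorname{normreg}\ \le\ C\Lambda\,\frac{\tau_T}{\tau_\infty}$$
whenever $\tau_\infty>0$.

### 3.4 Dependence on the Observation Model

A policy is difficult to transfer between models, because a small change in one observation can alter all later decisions. A tree can be transferred as soon as its margins are preserved.

#### 3.4.1 Comparison at Equal Budgets

**Corollary 2.** *Consider two centered instances with the same domain and budget, and let $\lambda\ge1$. If $\Sigma^S\preceq\lambda^2\tilde\Sigma^S$ for all lists with $|S|\le T$, then $V_T\le C\lambda\Lambda\tilde V_T$. In particular, multiplying the noise level $\eta$ by $\lambda$ lowers the optimal value by a factor of at most $C\lambda\Lambda$.*

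*Proof.* The distance between convex combinations with weights $\alpha$ and $\beta$ is $\sqrt{(\alpha-\beta)^\top\Sigma^S(\alpha-\beta)}$. Hence $\tau_T\le\lambda\tilde\tau_T$, and Corollary 1 applies. For $\eta>0$, the last claim follows from (1) and
$$(\Sigma_{SS}+\eta^2I)^{-1}\preceq\lambda^2(\Sigma_{SS}+\lambda^2\eta^2I)^{-1}.$$
For $\eta=0$ it is trivial. ∎

#### 3.4.2 Upper Bound on the Cost of Noisy Evaluations

**Theorem 2.** *For every instance with $\mu=0$ and $L_T>0$,*
$$V_n\ \ge\ \frac{L_T}{C\Lambda}\qquad\text{whenever}\qquad n\ \ge\ C\,\frac{(\sigma^2+\eta^2)\,T^3}{L_T^2}.$$

*Proof outline.* Corollary 1 turns a policy with linear measurements into a tree with margins at least $cL_T/T$. A greedy choice of noisy evaluations preserves half of each margin. See Appendix C. ∎

One linear measurement already gives $L_T\ge\Delta/\sqrt{2\pi}$, where $\Delta$ is the largest standard deviation of a difference $F_x-F_y$. Thus $n=O(T^3)$ suffices when $\sigma$ and $\eta$ are $O(\Delta)$, on any domain.

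#### 3.4.3 Lower Bound on the Cost of Noisy Evaluations

The cubic cost occurs even when the noise-free measurements are ordinary evaluations.

**Lemma 2.** *Consider the branching random walk of depth $T$ with $b=1/T$, and fix $\epsilon\in(0,1)$. Without noise, $V_{2T}\ge1/\sqrt\pi$. With noise level $\eta=1$ and $n\le T^{3-\epsilon}$, we have for all large $T$*
$$V_n\le C\,T^{-\epsilon/8}\sqrt{\log T}.$$

*Proof outline.* The first claim is (4). Under noise, a good choice of branch needs about $T^2$ evaluations that leave the final path near that branch. Each evaluation leaves the path at most once. See Appendix D. ∎

### 3.5 Extension to Continuous Domains

**Corollary 3.** *For every centered GP with variance at most $\sigma^2$, on any domain,*
$$\tau_T\le V_T\le C\log(2T)\,\tau_T .$$
*Theorem 2 also holds, with $\log(2T)$ in place of $\Lambda$.*

*Proof.* We have $\Lambda\le\log(2T)$ on every finite subdomain, so the first claim follows by taking suprema. For the second, apply Theorem 2 to a finite subdomain that attains at least $L_T/2$. ∎

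## 4 Relation to Standard EI and UCB

The expected improvement function satisfies $\operatorname{ei}(\theta):=\mathbb E(Z-\theta)_+=\max_p\,(\varphi(p)-p\theta)$. Suppose that two subtrees of values $\Psi_0$ and $\Psi_1$ are joined with margin $\delta$. With optimal weights, the resulting tree has value
$$\Psi_0+\delta\,\operatorname{ei}\Big(\frac{\Psi_0-\Psi_1}{\delta}\Big).$$
So $\tau_T$ applies the EI formula recursively to sets of candidates, with the margin in place of the standard deviation. Applying it only to single points can be exponentially slower.

**Lemma 3.** *For all $T$ and $n$, there is a centered noise-free instance with $V_{2T}\ge\sqrt{T/\pi}$ on which the expected best observation of EI and of UCB after $n$ evaluations is at most $2\sqrt{2\log n}$. Both methods are started at a point of maximal variance.*

*Proof.* Take the branching random walk with $b=T^{-1/2}$, whose variances are at most one, and add $n$ independent points of variance $4$. The lower bound is (4). An unevaluated added point has the same mean as any node of the walk and a larger variance, so both methods prefer it. Their best observation is therefore at most the maximum of the $n$ added values. ∎

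## 5 Limitations

We do not know whether the factor $\Lambda$ can be removed from Corollary 1 or Theorem 2. The description is therefore less precise than the majorizing measure theorem is for unlimited budgets.

The estimates are multiplicative in the attained value. They say little about the rate at which the regret vanishes once the global maximum is within reach.

The results concern the number of evaluations. We give no efficient method for finding a good tree. We also assume throughout that the prior is known and correct.

## 6 Conclusion

Up to a logarithmic factor, adaptive GP optimization has a single source of value: repeated choices between sets of candidates that the evaluations separate with a margin. This determines the attainable value for each prior, however large its domain. It also shows that the observation model affects the required budget by at most a third power, up to the same factor in value.

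## A Proof of Theorem 1

If $\rho=0$, then $V_T=\tau_T(K)=\max_x\mu_x$, so we assume $\rho>0$. Entropy $H$, mutual information $I$ and binary entropy $h$ are measured in nats. Appendix E collects the standard facts about subgaussian vectors that we use.

### A.1 From Trees to Policies

Fix an elimination tree. For a node $u$, let $S$ be the list of its parent, which is empty if $u$ is the root. Define $U_u:\mathbb R^{|S|}\to\mathbb R$ recursively by
$$U_u(z):=\begin{cases}\mu_x+\langle z,f^S(x)\rangle&\text{if $u$ is the leaf $x$,}\\ \mathbb E\max\{U_{u0}(z,Z'),\,U_{u1}(z,Z')\}&\text{otherwise,}\end{cases}$$
where $Z'$ is standard normal of dimension $|S_u|-|S|$. Let $\bar U_u$ be the mean of $U_u$ at a standard normal argument.

Consider the policy that completes $S_u$ at each node, moves to the child with the larger $U$, and recommends the leaf it reaches. Its value is $\bar U_{\mathrm{root}}$.

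Induction from the leaves shows that, for every vector $e$ and every $r\ge0$,
$$r\min_{x\in A_u}\langle e,f^S(x)\rangle\ \le\ U_u(z+re)-U_u(z)\ \le\ r\max_{x\in A_u}\langle e,f^S(x)\rangle .\tag{5}$$

Let $u$ be an internal node with margin $\delta>0$, and write $p=p_u$. There is a unit vector $e$ with $\langle e,f^{S_u}(x)-f^{S_u}(y)\rangle\ge\delta$ for all $x\in A_{u1}$ and $y\in A_{u0}$. Put $D:=U_{u1}-U_{u0}$. By (5), the function $D(z)-\delta\langle e,z\rangle$ is nondecreasing in direction $e$.

So is the indicator of the event $E:=\{\langle e,Z\rangle\ge\Phi^{-1}(1-p)\}$. Condition on the component of $Z$ orthogonal to $e$, and use that two nondecreasing functions of one variable have nonnegative covariance. This gives
$$\mathbb E[D(Z)\mathbf 1_E]\ge p\,\mathbb ED(Z)+\delta\varphi(p).$$
Since $\max\{U_{u0},U_{u1}\}\ge U_{u0}+D\mathbf 1_E$, we obtain
$$\bar U_u\ge(1-p)\bar U_{u0}+p\,\bar U_{u1}+\delta\varphi(p).$$
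This inequality is immediate if $\delta=0$. Multiplying by $\nu(A_u)$ and summing over the internal nodes gives
$$\bar U_{\mathrm{root}}\ge\sum_x\nu(x)\mu_x+\operatorname{size}.$$
Hence $V_T\ge\tau_T(1)$.

### A.2 The Growth Condition

Fix $K>0$ and an integer $J\ge1$, and set $s_j:=2^{-j}\rho$. For a nonempty set $A$ and a list $S$, let $\Psi(A,S)$ be the maximum of $\sum_x\nu(x)\mu_x+K\cdot\operatorname{size}$ over the trees with budget $T$ such that

- all leaves lie in $A$,
- all lists extend $S$, and
- all margins are at least $s_J$.

A single leaf is such a tree, so $\Psi(A,S)\ge\max_{x\in A}\mu_x$. The function $\Psi$ cannot increase when $A$ shrinks or $S$ is extended. Also, $\Psi(\mathcal A,\emptyset)\le\tau_T(K)$.

Suppose that $A_0,A_1\subseteq A$ and $\delta_S(A_0,A_1)\ge s_J$. Joining optimal trees for the two sets under a new root gives, for every $p\in[0,1]$,
$$\Psi(A,S)\ge(1-p)\Psi(A_0,S)+p\,\Psi(A_1,S)+K\varphi(p)\,\delta_S(A_0,A_1).\tag{6}$$

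**Definition 3.** Fix a list $S$ and a probability measure $\pi$ with support $A$. A nonempty proper subset $B\subset A$ is *profitable at scale $s$* if
$$\pi(B)\,\big(\Psi(A,S)-\Psi(B,S)\big)\ge Ks\,h(\pi(B)).$$

**Lemma 4.** *Let $s\ge s_J$. If no set is profitable at scale $s$, then $f^S(x)$, with $x\sim\pi$, is $C_0s$-subgaussian.*

*Proof.* Fix a unit vector $e$. Let $W$ be $\langle e,f^S(x)\rangle$ minus a median. For $a\ge0$, put
$$P(a):=\pi(W>a)\le\tfrac12,\qquad G(a):=\log(1/P(a))\ge\log2 .$$

Suppose that $a\ge s$ and $P(2a)>0$. The sets $A_0:=\{W\le a\}$ and $A_1:=\{W>2a\}$ are nonempty proper subsets of $A$, with margin at least $a$. Write $d_i:=\Psi(A,S)-\Psi(A_i,S)$ and $p:=P(a)$.

Neither set is profitable, and $h(q)\le3q\log(1/q)$ for $q\le1/2$. Therefore
$$(1-p)\,d_0\le3Ks\,p\,G(a),\qquad d_1\le3Ks\,G(2a).$$
On the other hand, (6) and (3) give
$$(1-p)\,d_0+p\,d_1\ge cKa\,p\sqrt{G(a)}.$$
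Since $G(a)\le G(2a)$, there is a universal $c_1>0$ with
$$G(2a)\ge c_1\,\frac as\,\sqrt{G(a)}\qquad(a\ge s).\tag{7}$$
This also holds if $P(2a)=0$, since the left side is then infinite.

Let $\kappa:=\min\{(\log2)/4,\ c_1^2/16\}$. The bound $G(a)\ge\kappa a^2/s^2$ holds for $a\le2s$. If it holds at some $a\ge s$, then (7) gives $G(2a)\ge c_1\sqrt\kappa\,a^2/s^2\ge\kappa(2a)^2/s^2$. It therefore holds for all $a\ge0$.

The same argument applies to $-W$, so $\pi(|W|>a)\le2e^{-\kappa a^2/s^2}$. As $e$ was arbitrary, the claim follows. ∎

We take $C_0\ge1$.

### A.3 Construction of the Observers

Fix an optimal policy as in Section 2.1, and put
$$S_t:=(a_1,\dots,a_t),\qquad X_t:=f^{S_t}(\hat X),\qquad\bar\mu:=\mathbb E\mu_{\hat X},\qquad R:=\frac{\Psi(\mathcal A,\emptyset)-\bar\mu}{K}\ge0 .$$
We define $\sigma$-fields $\mathcal G^j_t$ for $0\le j\le J$. They represent the knowledge of observer $j$ after $a_t$ is chosen and before $Z_t$ is revealed.

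Let $\mathcal G^j_0$ be trivial, and let $\mathcal G^0_t:=\sigma(Z_{<t})$. For $j\ge1$ and $1\le t\le T$, observer $j$ starts from $\mathcal G^j_{t-1}\vee\mathcal G^{j-1}_t$ and repeats the following step.

> Let $\pi$ be the current conditional law of $\hat X$. If some set is profitable at scale $s_j$ for $S_t$ and $\pi$, take the first such set $B$ in a fixed order and learn whether $\hat X\in B$. Otherwise stop.

Each answer shrinks the support of $\pi$, so the loop ends. Call the resulting $\sigma$-field $\mathcal G^j_t$. Finally, let $\mathcal G^j_{T+1}:=\sigma(Z_{\le T})$. These $\sigma$-fields increase in both indices.

Let $Q^j_t$ record all answers given to observers $1,\dots,j$ in rounds $1,\dots,t$. It takes finitely many values, and $\mathcal G^j_t=\sigma(Z_{<t},Q^j_t)$ for $t\le T$.

By Lemma 4,
$$X_t\text{ is }C_0s_j\text{-subgaussian conditionally on }\mathcal G^j_t .\tag{8}$$
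For $j=0$, this follows instead from Hoeffding's lemma, since $s_0=\rho$.

We measure the information supplied through the answers by
$$H_j:=\sum_{t=1}^TH\big(Q^j_t\mid Z_{<t},Q^j_{t-1}\big).$$

**Lemma 5.** *For $0\le i<j\le J$, we have $H_j\le\min\{2R/s_j,\ \log N\}$ and*
$$\sum_{t=1}^TI\big(Q^j_t;\ \mathcal G^i_{t+1}\mid\mathcal G^i_t\big)\le H_j.\tag{9}$$

*Proof.* Follow the quantity $\Psi(\operatorname{supp}\pi,S_t)$ as observer $j$ learns. Almost surely, the supports decrease and contain $\hat X$. Hence the quantity never increases, starts at most at $\Psi(\mathcal A,\emptyset)$, and ends at least at $\mu_{\hat X}$.

A question about $B$ has conditional entropy $h(\pi(B))$. By Definition 3, it lowers the quantity by at least $Ks_jh(\pi(B))$ in conditional expectation. The expected total entropy of this observer's own questions is thus at most $R/s_j$. By the chain rule, and because conditioning reduces entropy,
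$$H_j\le\sum_{l=1}^jR/s_l\le2R/s_j .$$

The new answers in round $t$ are determined by $\hat X$, $Z_{<t}$ and $Q^j_{t-1}$. Each term of $H_j$ therefore equals $I(\hat X;Q^j_t\mid Z_{<t},Q^j_{t-1})$. By the chain rule, these terms sum to at most $H(\hat X)\le\log N$.

To prove (9), let $h_t$ be the $t$-th term of $H_j$, and let $u_t:=H(Q^j_t\mid\mathcal G^i_t)$. The $t$-th term of (9) equals $u_t-H(Q^j_t\mid\mathcal G^i_{t+1})$. For $t<T$ we have
$$u_{t+1}\le H(Q^j_t\mid\mathcal G^i_{t+1})+h_{t+1},$$
so that term is at most $u_t-u_{t+1}+h_{t+1}$. The last term is at most $u_T$, and $u_1\le h_1$. Summing proves (9). ∎

### A.4 Comparison of Consecutive Observers

Define the predictions of observer $j$ and their total error by
$$P^j_t:=\mathbb E\big[f_t(\hat X)\mid\mathcal G^j_t\big],\qquad e_j:=\Big(\sum_{t=1}^T\mathbb E\big(f_t(\hat X)-P^j_t\big)^2\Big)^{1/2}.$$

**Lemma 6.** *We have $e_J\le C_0s_J\sqrt T$. For $1\le j\le J$,*
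$$e_{j-1}\le e_j+C_0s_{j-1}\sqrt{2H_j}.$$

*Proof.* The first claim follows from (8), since $f_t(\hat X)$ is a coordinate of $X_t$.

For the second, let
$$D^j_t:=\mathbb E[X_t\mid\mathcal G^j_{t+1}]-\mathbb E[X_t\mid\mathcal G^j_t].$$
For every $t\ge r$, coordinate $r$ of $X_t$ is $f_r(\hat X)$. The $r$-th coordinates of $D^j_r,\dots,D^j_T$ are thus martingale increments with sum $f_r(\hat X)-P^j_r$. By orthogonality,
$$e_j^2=\sum_{t=1}^T\mathbb E|D^j_t|^2 .\tag{10}$$

Let $W_t:=\mathbb E[X_t\mid\mathcal G^j_t]-\mathbb E[X_t\mid\mathcal G^{j-1}_t]$. The tower property gives
$$D^{j-1}_t=\mathbb E[D^j_t\mid\mathcal G^{j-1}_{t+1}]+\mathbb E[W_t\mid\mathcal G^{j-1}_{t+1}].\tag{11}$$
Conditionally on $\mathcal G^{j-1}_t$, the vector $W_t$ is a centered function of $Q^j_t$. It is $C_0s_{j-1}$-subgaussian by (8) and Jensen's inequality. Lemma 8, applied conditionally, and (9) yield
$$\sum_t\mathbb E\big|\mathbb E[W_t\mid\mathcal G^{j-1}_{t+1}]\big|^2\le2C_0^2s_{j-1}^2\sum_tI\big(Q^j_t;\mathcal G^{j-1}_{t+1}\mid\mathcal G^{j-1}_t\big)\le2C_0^2s_{j-1}^2H_j .$$
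Now apply the triangle inequality to (11), in the norm of (10). Conditional expectation does not increase that norm, so the claim follows. ∎

### A.5 Upper Bound on the Value

**Lemma 7.** *There is a universal $C_1\ge1$ such that*
$$V_T\le\bar\mu+C_1\Big(\sum_{j=1}^J\min\{R,\ s_j\log N\}+Ts_J\Big).$$

*Proof.* We have $\mathbb EZ_tP^0_t=0$, so (2) gives
$$V_T-\bar\mu=\sum_{j=1}^J\sum_t\mathbb EZ_t\big(P^j_t-P^{j-1}_t\big)+\sum_t\mathbb EZ_t\big(f_t(\hat X)-P^J_t\big).$$
The last sum is at most $\sqrt T\,e_J$.

In the $j$-th sum, we may replace $Z_t$ by $\mathbb E[Z_t\mid\mathcal G^j_t]$. Apply Lemma 8 to $Z_t$ conditionally on $Z_{<t}$, and use (9) with $i=0$. This gives
$$\sum_t\mathbb E\big(\mathbb E[Z_t\mid\mathcal G^j_t]\big)^2\le2\sum_tI(Z_t;Q^j_t\mid Z_{<t})\le2H_j .$$
Also, $\sum_t\mathbb E(P^j_t-P^{j-1}_t)^2=e_{j-1}^2-e_j^2$. By Cauchy–Schwarz, the $j$-th sum is at most $\sqrt{2H_j}\,e_{j-1}$.

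Set $H_{J+1}:=T$. Lemma 6 gives $e_{j-1}\le C\sum_{i=j}^{J+1}s_i\sqrt{H_i}$ for $1\le j\le J+1$. Consequently,
$$V_T-\bar\mu\le C\sum_{1\le j\le i\le J+1}2^{-(i-j)/2}\sqrt{s_iH_i\cdot s_jH_j}\le C\sum_{j=1}^{J+1}s_jH_j .\tag{12}$$
Inserting the bounds of Lemma 5 completes the proof. ∎

To finish the proof of Theorem 1, choose
$$\epsilon':=\frac{\epsilon}{2C_1},\qquad J:=\lceil\log_2(T/\epsilon')\rceil,\qquad J':=\lceil\log_2(M/\epsilon')\rceil,\qquad K:=C_1J'.$$
Then $Ts_J\le\epsilon'\rho$. The terms with $j\le J'$ in Lemma 7 sum to at most $J'R$. Terms with $j>J'$ occur only if $M=\log_2N$, and they sum to at most $s_{J'}\log N\le\epsilon'\rho$. Hence
$$V_T\le\bar\mu+KR+\epsilon\rho=\Psi(\mathcal A,\emptyset)+\epsilon\rho\le\tau_T(K)+\epsilon\rho .$$
Since $K\le C\log(2M/\epsilon)$ and $\tau_T(K)$ is nondecreasing in $K$, the theorem follows. ∎

## B Proofs of Corollary 1 and Lemma 1

*Proof of Corollary 1.* The lower bound is part of Theorem 1, and we may assume $\rho>0$. A tree with two leaves gives $V_T\ge\rho/\sqrt{2\pi}$. Subtracting $f_t(x_0)$ in (2), for a fixed point $x_0$, gives $V_T\le\rho\sqrt T$.

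Apply Lemma 7 with $K=1$ and the smallest $J$ such that $C_1Ts_J\le V_T/4$. The two bounds just given imply
$$1\le J\le\log_2T+C,\qquad s_J>\frac{V_T}{8C_1T}.$$
The scales with $C_1s_j\log N\le V_T/8$ contribute at most $V_T/4$ in total. The number of other scales is at most $\min\{J,\ \log_2\log_2N+C\}\le C\Lambda$. It follows that $V_T/2\le C\Lambda R$.

Here $R=\Psi(\mathcal A,\emptyset)$ is the size of a tree whose margins are all at least $s_J$. ∎

*Proof of Lemma 1.* Take $\eta=0$ and $T=N$, and let $S$ list the whole domain. The vectors $f^S(x)$ are then isometric to the $v_x$, and Appendix A.1 gives the lower bound.

For the upper bound, repeat Appendices A.3–A.5 with $K=1$, treating all of $S$ as a single round with innovation vector $Z\in\mathbb R^N$. Lemma 8 is stated for vectors, so the derivation of (12) is unchanged.

The observers now act one after another, each starting from the support left by its predecessor. Their decreases of $\Psi$ therefore add up. If $\bar h_j$ is the expected entropy of the questions of observer $j$, we obtain $\sum_js_j\bar h_j\le\tau_\infty$. Since $H_j=\sum_{i\le j}\bar h_i$, it follows that $\sum_{j\le J}s_jH_j\le2\tau_\infty$. Let $J\to\infty$ in (12). ∎

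## C Proof of Theorem 2

Choose a dictionary of linear measurements whose optimal value is at least $L_T/2$. Corollary 1 provides a tree for this dictionary with size at least $L_T/(C\Lambda)$ and all margins at least $\delta_*:=cL_T/T$. Let $\Pi_u$ be the orthogonal projection onto the span of the vectors listed at node $u$. Along each path, these projections increase and have rank at most $T$.

We keep the leaves and weights, and replace the lists by lists of noisy evaluations. For such a list $S$, let $\Gamma_S$ be the posterior covariance of $g$. Then
$$0\preceq\Gamma_S\preceq I,\qquad\Sigma^S_{xy}=\langle v_x,(I-\Gamma_S)v_y\rangle .$$
At node $u$, start from the new list of its parent. As long as some $x\in\mathcal A$ satisfies $|\Pi_u\Gamma_Sv_x|>\delta_*/4$, append such an $x$ to the list.

*The budget.* Appending $x$ lowers $\operatorname{tr}(\Pi_u\Gamma_S)$ by
$$\frac{|\Pi_u\Gamma_Sv_x|^2}{\langle v_x,\Gamma_Sv_x\rangle+\eta^2}\ \ge\ \frac{\delta_*^2}{16(\sigma^2+\eta^2)}.$$
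This trace is nonnegative. It increases only when the projection grows, and then by at most the increase in rank. Every path therefore uses at most
$$\frac{16(\sigma^2+\eta^2)\,T}{\delta_*^2}=C\,\frac{(\sigma^2+\eta^2)\,T^3}{L_T^2}$$
evaluations.

*The margins.* Let $S$ be the completed list at $u$. Let $w$ be the difference between a convex combination of $\{v_x:x\in A_{u1}\}$ and one of $\{v_x:x\in A_{u0}\}$. The stopping rule gives $|\Pi_u\Gamma_Sw|\le\delta_*/2$, so
$$|\Pi_uw|\le|(I-\Gamma_S)w|+\delta_*/2\le\langle w,(I-\Gamma_S)w\rangle^{1/2}+\delta_*/2 .$$
The left side is at least the old margin, which is at least $\delta_*$. The square root is the distance between the corresponding convex combinations of the vectors $f^S(x)$. Hence each new margin is at least half the old one.

The new tree has size at least $L_T/(C\Lambda)$, and the lower bound of Theorem 1 completes the proof. ∎

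## D Proof of Lemma 2

Only the noisy case remains. Fix a deterministic policy with $n\le T^{3-\epsilon}$ evaluations, and put
$$d:=\lceil T^{\epsilon/4}\rceil,\qquad k:=\lceil T^2/d^2\rceil .$$
Let $T$ be large enough that $\log(nT)\le d$.

Cut the tree at depths $0,d,2d,\dots$ into *blocks* of height at most $d$. A point *visits* a block if it lies strictly below the root of that block. Its *exit* is the last node of the block on its path. For a block $u$ and an exit $\ell$, let $G_u(\ell)$ be the sum of the weights from the root of $u$ to $\ell$. It has variance at most $b^2d$, and each block has at most $2^{d+1}$ exits.

The value $F_{\hat X}$ is the sum of these terms over the blocks visited by $\hat X$. Call a block *contested* if, for every $\ell$, more than $k$ evaluations visit it with an exit other than $\ell$.

*Contested blocks.* An evaluation can have a different exit from $\hat X$ in at most one block that both visit. Hence $\hat X$ visits at most $n/k$ contested blocks.

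The evaluations visit at most $nT$ blocks, and the weights of a block are independent of the history before its first visit. Summing moment generating functions over the visited blocks and their exits shows that the expected maximum of $|G_u(\ell)|$ over these blocks is at most
$$Cb\sqrt{d\,(d+\log(nT))}\le Cbd .$$
Contested blocks thus contribute at most $Cnbd/k\le CT^{-\epsilon/4}$ to $\mathbb EF_{\hat X}$.

*Other blocks.* For each block $u$, consider an observer who knows all weights outside $u$ and watches the policy. After $2k+1$ visits to $u$, it is also told $G_u(\ell^*)$ exactly, where $\ell^*$ is a most frequent exit so far. It stops just before an evaluation that would make $u$ contested, or at the end of the run.

While $u$ is uncontested, some exit accounts for all but at most $k$ visits. That exit has a strict majority among the first $2k+1$ visits, so it equals $\ell^*$. Later visits with exit $\ell^*$ tell the observer nothing. It therefore receives at most $3k+1$ informative noisy observations and one exact observation.

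Each noisy observation changes its posterior mean of $G_u(\ell)$ by a conditionally centered Gaussian with standard deviation at most $b^2d$. The exact observation changes all these means by at most $b\sqrt d\,|\zeta_u|$, where $\zeta_u$ is a single standard normal innovation.

Let $B_u$ be the largest absolute posterior mean over the exits when the observer stops. It is zero for blocks that no evaluation visits. Summing moment generating functions over the visited blocks again, we get
$$\mathbb E\max_uB_u\le Cb\sqrt{d\log(nT)}+Cb^2d\sqrt{k\,(d+\log(nT))}\le Cb\sqrt{d\log T}.$$

On the event that $u$ is never contested, its observer sees the whole run and knows $\hat X$. In the expectation of the corresponding term of $F_{\hat X}$, we may therefore replace $G_u$ by its posterior mean, which is at most $B_u$. Since $\hat X$ visits at most $\lceil T/d\rceil$ blocks, the uncontested blocks contribute at most
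$$C\,\frac Td\,b\sqrt{d\log T}\le C\,T^{-\epsilon/8}\sqrt{\log T}.$$
Adding the two contributions proves the lemma. ∎

## E Some Properties of Subgaussian Vectors

A random vector $W$ is *$s$-subgaussian* if $\mathbb Ee^{\langle\theta,W-\mathbb EW\rangle}\le e^{s^2|\theta|^2/2}$ for all $\theta$. We use three standard facts.

- Each coordinate of an $s$-subgaussian vector has variance at most $s^2$.
- A vector with values in a set of diameter $s$ is $(s/2)$-subgaussian (Hoeffding's lemma).
- Suppose that for each unit vector $e$ there is a number $m_e$ with $\mathbb P(|\langle e,W\rangle-m_e|>a)\le2e^{-a^2/s^2}$ for all $a\ge0$. Then $W$ is $Cs$-subgaussian.

The last lemma is the vector form of the usual information bound on bias (compare Russo and Zou, 2016).

**Lemma 8.** *Let $W$ be a centered $s$-subgaussian function of a random variable $Q$. For every $\sigma$-field $\mathcal G$,*
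$$\mathbb E\big|\mathbb E[W\mid\mathcal G]\big|^2\le2s^2\,I(Q;\mathcal G).$$

*Proof.* The Donsker–Varadhan inequality gives, almost surely for all $\theta$,
$$\langle\theta,\mathbb E[W\mid\mathcal G]\rangle\le\mathrm{KL}\big(\mathbb P_{Q\mid\mathcal G}\,\|\,\mathbb P_Q\big)+s^2|\theta|^2/2 .$$
Choose $\theta=\mathbb E[W\mid\mathcal G]/s^2$ and take expectations. ∎
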